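# Active Learning with an ERM Oracle When Inputs Shift among Hidden Sources

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An active learner watches a stream of examples and pays only for the labels it requests. In the agnostic setting it is judged against the best hypothesis in a class $H$, which may itself make many mistakes. This paper concerns learners that reach $H$ only through an empirical risk minimization (ERM) oracle, on streams that are not i.i.d.

For i.i.d. data, Beygelzimer, Hsu, Langford and Zhang [3] gave an oracle-based learner that matches the error bound of supervised learning on $T$ examples while requesting
$$O\big(\theta\nu T+\theta^2\log(|H|/\delta)\log^3T\big)$$
labels. Here $\nu$ is the best error in $H$ and $\theta$ is the disagreement coefficient. Later oracle-based algorithms [4, 12] keep $\theta$, or a related quantity, in the leading term. Hanneke [10] removed it with a version space algorithm that isolates a region of mass $O(\nu)$, labels that region densely, and outputs a classifier outside $H$.

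These analyses treat the past as a sample of the future. Chen, Du and Jamieson [8] allow corrupted labels but fix the input distribution. Yang [17] lets the inputs drift but fixes the conditional distribution of the labels. Neither algorithm is oracle-based. Label-efficient prediction [7] handles arbitrary streams, but it enumerates $H$ and queries at a fixed rate. Some restriction on the stream is needed, because an ERM oracle does not make fully adversarial learning tractable [11].

We let an adaptive adversary draw each input from any one of $K$ unknown distributions, without revealing which, and then choose its label arbitrarily. This covers unknown change points, hidden Markov inputs, and mixtures whose weights change on every round. Wu, Grama and Szpankowski [16] studied such streams with all labels observed. Oracle-based learners that observe all labels are known for $K=1$ [6] and for smoothed inputs [15].

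Assume that $H$ is finite, that $T$ and $K$ are given, and that the oracle accepts weighted examples. Let $L^*$ be the number of mistakes of the best hypothesis in hindsight, and let $\lambda=\ln(|H|T/\delta)$. With probability $1-\delta$, our algorithm uses $\mathrm{poly}(T)$ oracle calls, makes at most
$$L^*+O\big(K\sqrt{\lambda L^*}\log^3T+K^2\lambda\log^6T\big)$$
mistakes, and requests
$$O\big(L^*+K^2\lambda(\theta^2\log^2T+\log^6T)\big)$$
labels. Now $\theta$ is the largest disagreement coefficient over sources and centers in $H$. The leading term of the label bound contains no $\theta$, no $K$ and no logarithm, and $L^*$ need not be known.

The improvement has costs. The error guarantee has more logarithmic factors than that of [3], and the predictor is randomized and need not lie in $H$. We do not improve the separate low-noise bound of [3], or the bounds of [10] for i.i.d. data.

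## 2 Preliminaries

Let $H$ be a finite set of hypotheses from $\mathcal X$ to $\{\pm1\}$. The *sources* $\mu_1,\dots,\mu_K$ are fixed, unknown distributions on $\mathcal X$. On each of $T\ge3$ rounds, the adversary picks an index $j_t$, an input $x_t$ is drawn from $p_t:=\mu_{j_t}$, and the adversary picks a label $y_t$. These choices may be random and may depend on everything that has already happened. The learner sees only $x_t$. It then predicts a label and may query $y_t$.

Let $\mathrm{loss}(h):=\sum_t I[h(x_t)\ne y_t]$ and $L^*:=\min_{h\in H}\mathrm{loss}(h)$. The *regret* to $h$ on a set of rounds is the learner's number of mistakes there minus that of $h$.

Given real weights $v_s$ on inputs already seen, the oracle returns a maximizer of $\sum_s v_sh(x_s)$ over $H$. This is importance-weighted ERM, as in [4]. One large weight enforces a prescribed label at one point.

Fix $\delta\in(0,1)$ and put
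$$\lambda:=\ln(|H|T/\delta),\qquad \beta:=C\ln T,\qquad L_0:=K^2\lambda\beta^6,$$
where $C$ is a sufficiently large absolute constant. We assume $L_0\le T$, since the bounds are trivial otherwise.

## 3 Algorithm

The algorithm runs in phases, each with a budget $L$. Initially $L:=L_0$. A phase forgets earlier data, numbers its rounds from 1, and sets
$$k:=\sqrt{L/L_0},\qquad q:=\sqrt{\lambda/L}.$$

A *committee* $c=(\pi,\alpha)$ consists of a probability measure $\pi$ on $H$ and a nonnegative measure $\alpha$ on $H$ of mass at most $k$. For $y\in\{\pm1\}$ define
$$P_y(c,x):=\pi\{h:h(x)\ne y\},\qquad A_y(c,x):=\alpha\{h:h(x)\ne y\},$$
$$z_y(c,x):=\frac{e^{-\beta P_y(c,x)}}{1+A_y(c,x)},\qquad G(c,x):=-\frac1\beta\ln\big(z_{+1}(c,x)+z_{-1}(c,x)\big).$$
Each round produces a guess $g_t$. Write $D_t(h):=I[h(x_t)\ne g_t]$, $d_t(h):=\sum_{s\le t}D_s(h)$ and $m_t:=I[g_t\ne y_t]$.

Start with $F_0:=0$. For $t=1,2,\dots$:

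1. Find a committee $c_t$ with $\max_c\langle\nabla F_{t-1}(c_t),c-c_t\rangle\le1$. Update the multiplier $\varepsilon_t$ described below.
2. Receive $x_t$. Let $g_t:=\arg\max_yz_y(c_t,x_t)$, $a_t:=A_{g_t}(c_t,x_t)$ and $\phi_t:=I[a_t>1]$.
3. With probability $e_t:=\min\{1,2/(1+a_t)\}$, predict $g_t$. Otherwise *delegate*: predict with the perturbed leader $h_t$ described below, and query $y_t$.
4. Let $\gamma_t:=\min\{d_{t-1}(h):h(x_t)\ne g_t\}$, with $\min\emptyset=\infty$. The round is *contested* if $\gamma_t\le L$. Put $q_t:=q$ if it is contested, and $q_t:=\beta\lambda/\gamma_t$ otherwise.
5. Independently, with probability $q_t$, *audit*: query $y_t$ and set $\hat m_t:=m_t/q_t$. Otherwise set $\hat m_t:=0$. Let $m_t^\circ,\hat m_t^\circ$ equal $m_t,\hat m_t$ on contested rounds and $0$ on the others.
6. With $P=P_{g_t}(c,x_t)$ and $A=A_{g_t}(c,x_t)$, set
$$F_t(c):=F_{t-1}(c)+G(c,x_t)-P-1024\,\hat m_t^\circ(1-P)+e_tA\,(16\hat m_t^\circ-1).$$
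7. Double $L$ and start a new phase if any of the following holds:
   - (a) $\min_hd_t(h)>L/2$;
   - (b) $\sum_{s\le t}(\phi_s+\hat m_s^\circ)>L/8$;
   - (c) $\sum_{s\le t}D_s(h)\hat m_s>(d_t(h)+L)/16$ for some $h$.

To define the perturbed leader, let $b_s:=y_s$ on delegated rounds and $b_s:=0$ otherwise. For independent $\xi_s$ with density $e^{-|\xi|}/2$, put
$$V_t(h;\varepsilon):=\sum_{s\le t}(b_s+\xi_s)h(x_s)-\varepsilon\,(d_t(h)-L).$$
Then $h_t$ maximizes $V_{t-1}(\cdot\,;\varepsilon_t)$, with fresh $\xi$. The multiplier $\varepsilon_t$ starts from $\varepsilon_{t-1}$, where $\varepsilon_0=0$. It is raised in steps of $1/T^2$ until it reaches 1, or until $T^2$ freshly sampled leaders have average $d_{t-1}$ at most $2L$.

The measure $\pi$ follows hypotheses that make few mistakes. The measure $\alpha$ follows hypotheses that threaten to outperform the guesses, and the learner seldom risks a guess that much of $\alpha$ opposes. If an opposed guess is right, its opponents lose ground. If it is wrong, the round is charged to the mistakes of $\pi$. The number of delegations is therefore tied to the number of mistakes. The algorithm never tries to identify a source.

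The gap test and the synthesized labels on uncontested rounds come from [3], and the importance weights from [2, 4]. Labeling a small region densely is the idea of [10]. A logarithmic barrier on past inputs appears in [1], and a convex program for query probabilities in [12]. The perturbed leader adapts [6].

The number of oracle calls is polynomial in $T$. Steps 4 and 7 take $O(1)$ calls. In Step 1, $F_{t-1}$ is concave by (4) below, and its second derivative along any chord is $O(T(\beta+k)^2)$ in absolute value. The Frank–Wolfe method reaches duality gap 1 within a number of iterations of that order [13, Theorem 2]. Each iteration takes two oracle calls.

## 4 Analysis

Fix a phase with $L\le2\cdot10^6\,T$. Lemma 4 shows that no other phase occurs. In the lemmas, the constants in $O(\cdot)$ do not depend on $C$. We choose $C$ last, so $O(L/\beta)$ is as small a fraction of $L$ as we need. We may also assume
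$$\beta\ge50,\qquad \ln(1+k)\le\beta/8,\qquad kTe^{-\beta}\le1.$$
Note that $k\ge1$, $q_t\le q$ and $K\lambda\beta^3\le\lambda/q=\sqrt{\lambda L}\le L/\beta^3$. Put $S:=k\lambda/q=L/(K\beta^3)$.

As in [5], we compare the current distribution with $\bar p_t:=\sum_{s<t}p_s$. Let $1/\eta_t$ be the number of earlier rounds of the phase that used source $j_t$. Then
$$p_t\le\eta_t\bar p_t\ \text{ when }\eta_t<\infty,\qquad\sum_t\min\{1,\eta_t\}\le K\beta.\tag{1}$$

Our main deviation bound is the following. Let $X_t\in[0,R]$ be adapted, with conditional means $\bar X_t$. On a fixed interval, with probability at least $1-2e^{-a}$,
$$\sum X_t\le2\sum\bar X_t+Ra,\qquad\sum\bar X_t\le2\sum X_t+2Ra.\tag{2}$$
This follows from the conditional bound $\mathbb E e^{\pm X_t/R}\le\exp((e^{\pm1}-1)\bar X_t/R)$ and Markov's inequality. We condition either just before $x_t$ is drawn or just after $y_t$ is chosen, and we set $X_t=0$ once the phase ends.

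Taking $a=O(\lambda)$ makes (2) uniform over phases, intervals and pairs of hypotheses. Lemma 2 uses a larger union bound. All these events, and those in Lemma 5, hold together with probability at least $1-\delta$. We assume from now on that they do.

The first lemma bounds the one-round gain of a committee $c$. Let
$$r_y:=\frac{1+A_y(c,x)}{1+A_y(c_t,x)}.$$
At $x=x_t$, write $P,A,r$ for the values with $y=g_t$, and define
$$\Delta_t(c):=(1+r)\,I\big[r\notin[3/4,2]\ \text{ or }\ P>3/4\big].$$

**Lemma 1.** *For every committee $c$,*
$$\bar f_t(c):=G(c,x_t)-P-512\,m_t^\circ(1-P)+e_tA(32m_t^\circ-1)\le-\phi_t/4-3m_t^\circ+62\Delta_t(c).$$

*Proof.* We have $G-P\le\ln(1+A)/\beta\le1/8$ and $e_tA\le2r$. Hence $\bar f_t\le1/8+62r$, which suffices if $\Delta_t(c)>0$. Otherwise $3/4\le r\le2$ and $P\le3/4$, and there are three cases.

- If $m_t^\circ=1$, then $\bar f_t\le1/8-128+124<-13/4$.
- If $m_t^\circ=0$ and $\phi_t=1$, then $e_tA=2r-2/(1+a_t)\ge1/2$, so $\bar f_t\le-3/8$.
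- If $m_t^\circ=\phi_t=0$, then $e_t=1$, so $\bar f_t\le A/\beta-A\le0$. ∎

The next lemma says that a committee can accumulate a large $\Delta$ only while it trails the best committee. Let $\mathrm{gap}_t(c):=\max_{c'}F_t(c')-F_t(c)$.

**Lemma 2.** *For every committee $c$ and every interval $J$ on which $\eta_t$ is finite,*
$$\sum_{t\in J}\Delta_t(c)\le O\Big(S+\beta\sum_{t\in J}\eta_t\big(\mathrm{gap}_{t-1}(c)+S\big)\Big).\tag{3}$$

*Proof.* Let $\rho_y(c,x):=z_y/(z_{+1}+z_{-1})$, and let
$$B_t(c,x):=G(c_t,x)+\langle\nabla G(c_t,x),c-c_t\rangle-G(c,x).$$
Direct differentiation gives
$$\beta B_t(c,x)=\sum_y\rho_y(c_t,x)\,(r_y-1-\ln r_y)+\mathrm{KL}\big(\rho(c_t,x)\,\|\,\rho(c,x)\big).\tag{4}$$
This identity holds with any committee in place of $c_t$, so $G$ is concave. The other terms of $F_{t-1}$ are affine, so Step 1 gives
$$\sum_{s<t}B_t(c,x_s)\le\mathrm{gap}_{t-1}(c)+1.\tag{5}$$

To move from past inputs to new ones, we sparsify as in [14]. A *sparse copy* $\tilde c$ of $c$ consists of $N$ independent draws from $\pi$, each of weight $1/N$, and $N$ independent draws from $\alpha/k$, each of weight $k/N$. A draw of the second kind is empty with the remaining probability. For a suitable $N=O((k+\beta^2)\beta)$ and any fixed $x$, the Hoeffding and Bernstein inequalities give
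$$|P_y(\tilde c,x)-P_y(c,x)|\le\frac1{20\beta},\qquad\Big|\ln\frac{1+A_y(\tilde c,x)}{1+A_y(c,x)}\Big|\le\frac1{20}\tag{6}$$
for both $y$, except with probability $e^{-\beta}$.

Take independent copies $\tilde c,\tilde c_t$, let $\tilde r_y$ be their ratio, and define
$$\tilde\Delta(x):=\sum_y(1+\tilde r_y)\,I[\rho_y(\tilde c_t,x)\ge1/4]\;I\big[\,|\ln\tilde r_y|>0.18\ \text{ or }\ P_y(\tilde c,x)>0.7\,\big].$$
Suppose both copies satisfy (6) at $x$. Copying then changes $r_y$ by a factor within $e^{\pm0.1}$, and $\rho_y$ by a factor within $e^{\pm0.2}$. At $x=x_t$ this gives $\Delta_t(c)\le2\tilde\Delta(x_t)$, because $\rho_{g_t}(c_t,x_t)\ge1/2$ and $\ln(4/3)>0.28$.

It also gives $\tilde\Delta(x)=O(\beta B_t(c,x))$. Indeed, a nonzero term is at most $2(1+r_y)$ and has $\rho_y(c_t,x)\ge1/5$. If $|\ln r_y|>0.08$, then $1+r_y=O(r_y-1-\ln r_y)$. Otherwise $r_y<2$ and $P_y(c,x)>0.65$. Then $\rho_y(c,x)\le(1+k)e^{-0.3\beta}\le e^{-0.175\beta}$, so the KL term in (4) is at least $0.035\beta-\ln2\ge1$.

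Both $\Delta_t$ and $\tilde\Delta$ are always $O(k)$. Averaging over the copies therefore yields
$$\Delta_t(c)\le2\,\mathbb E\tilde\Delta(x_t)+O(1/T),\qquad\mathbb E\tilde\Delta(x)\le O\big(\beta B_t(c,x)+1/T\big).\tag{7}$$

There are at most $(|H|+1)^{4N}$ pairs of sparse committees. A union bound in (2) over them costs $O(kN\lambda)=O(k^2\beta^3\lambda)=O(S)$. Apply (2) for each fixed $\tilde c$ to the average of $\tilde\Delta$ over $\tilde c_t$, a function determined before $x_t$ is drawn. Averaging the result over $\tilde c$ and using (7) gives
$$\sum_{t\in J}\Delta_t(c)\le4\sum_{t\in J}\mathbb E\!\int\tilde\Delta\,dp_t+O(S).$$
For every sparse pair, (1) and (2) also give
$$\int\tilde\Delta\,dp_t\le\eta_t\Big(2\sum_{s<t}\tilde\Delta(x_s)+O(S)\Big).$$
Average this over the copies and apply (7) and (5). ∎

Together, these lemmas prevent any committee from pulling far ahead, however the sources are interleaved.

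**Lemma 3.** *For every round $t$ of the phase,*
$$\Phi_t:=\max_cF_t(c)+\sum_{s\le t}(\phi_s/4+3m_s^\circ)\le O(L/\beta).$$

*Proof.* Let $F_t^+(c):=F_t(c)+\sum_{s\le t}(\phi_s/4+3m_s^\circ)$. Apply (2) to $e_tD_t(h)\hat m_t^\circ$ and to $(1-D_t(h))\hat m_t^\circ$, and integrate over $\alpha$ and $\pi$ respectively. This shows that the increase of $F(c)$ on an interval $J$ is at most $\sum_J\bar f_t(c)+O(S)$. By Lemmas 1 and 2, the increase of $F^+(c)$ on $J$ is at most
$$C_1S+C_1\beta\sum_{t\in J}\eta_t\big(\mathrm{gap}_{t-1}(c)+S\big)\tag{8}$$
for an absolute constant $C_1\ge1$.

Consider an interval $(a,b]$ with $C_1\beta\sum\eta_t\le1/2$. Let $t\in[a,b]$ maximize $\Phi_t$, and let $c$ satisfy $F_t^+(c)=\Phi_t$. Let $s\in[a,t]$ minimize $F_s^+(c)$, and put $X:=F_t^+(c)-F_s^+(c)$. The gap of $c$ is at most $X$ throughout $[s,t]$. So (8) gives $X\le C_1S+(X+S)/2$, and hence
$$\Phi_b\le F_s^+(c)+X\le F_a^+(c)+X\le\Phi_a+O(S).$$

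Any single round also raises $\Phi$ by at most $O(k/q)=O(S)$. Make each round with $\eta_t>1/(4C_1\beta)$ a piece by itself, and cut the remaining rounds greedily into intervals of the above kind. By (1) there are $O(K\beta^2)$ pieces. Finally, $K\beta^2S=L/\beta$. ∎

We next show that the budget doubles only when every hypothesis has made many mistakes. Put $M_t(h):=\sum_{s\le t}D_s(h)m_s$ and $\hat M_t(h):=\sum_{s\le t}D_s(h)\hat m_s$. If $u\ge L$, $D_s(h)=1$ and $d_{s-1}(h)\le u$, then $q_s\ge\beta\lambda/u$. Applying (2) to $D_s(h)\hat m_sI[d_{s-1}(h)\le u]$ for $u=L,2L,4L,\dots$ gives
$$\max\big\{M_t(h)-2\hat M_t(h),\ \hat M_t(h)-2M_t(h)\big\}\le O\big((d_t(h)+L)/\beta\big).\tag{9}$$

**Lemma 4.** *If some $h$ makes at most $L/10^6$ mistakes in the first $t$ rounds of the phase, then Step 7 does not restart at round $t$.*

*Proof.* Let $\ell\le L/10^6$ be that number of mistakes. Let $t'$ be the first round up to $t$ with $d_{t'}(h)>L/2$, or $t$ if there is none. Through round $t'$, every disagreement of $h$ with the guess is contested. With $M^\circ:=\sum_{s\le t'}m_s^\circ$, we therefore have $d_{t'}(h)\le\ell+M^\circ$. Also $\sum_{s\le t'}m_s^\circ(1-D_s(h))\le\ell$.

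Every committee has $G\ge-e^{-\beta}/\beta$. Let $\mathbf 1_h$ be the point mass at $h$. By (2),
$$F_{t'}(\mathbf 1_h,0)\ge-(\ell+M^\circ)-2048\,\ell-O(\lambda/q).$$
Lemma 3 now gives
$$\sum_{s\le t'}\phi_s/4+2M^\circ\le2049\,\ell+O(L/\beta)\le L/400.$$
Thus $d_{t'}(h)\le L/700$, so $t'=t$ and (a) fails. By (2), (b) fails too. The guesses make at most $\ell+d_t(h)\le L/600$ mistakes in all, so (c) fails by (9). ∎

From here on, $\tau$ denotes the length of the phase, omitting its last round if that round caused a restart. None of (a)–(c) holds through round $\tau$. In particular, at most $L/8$ of these rounds are delegated.

The last lemma handles the delegated rounds. Its reduction to the disagreement region of near-leaders, and its use of held-out inputs, are due to Buzaglo and Hazan [6]. We add the multiplier, which replaces $T$ by $L$, and the treatment of hidden sources.

**Lemma 5.** *If $d_\tau(h)\le L$, the regret to $h$ on delegated rounds up to $\tau$ is $O(K\beta^3\sqrt{\lambda L})$.*

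*Proof.* Expectations here are over the perturbation. Let $\zeta_s$ be either $\xi_s$ or $\mathrm{sign}\,\xi_s$. In both cases $\mathbb Ee^{w\zeta_s}\le e^{2w^2}$ for $|w|\le1/2$. So for $0<\kappa\le1/4$ and fixed $h'$, the variable $\exp\big(\kappa\sum_{s<t}\zeta_s(h'(x_s)-g_s)-8\kappa^2d_{t-1}(h')\big)$ has mean at most 1. Summing over $H$ and using Jensen's inequality, any $h'$ that depends on $\xi$ satisfies
$$\mathbb E\sum_{s<t}\zeta_sh'(x_s)\le8\kappa\,\mathbb E\,d_{t-1}(h')+\lambda/\kappa.\tag{10}$$

*The multiplier.* By Hoeffding's inequality, we may assume that every sampled average is within $L$ of its mean. If $\varepsilon_t<1$, this gives $\mathbb E\,d_{t-1}(h_t)\le3L$. If $\varepsilon_t=1$, compare $h_t$ with a hypothesis having $d_{t-1}\le L/2$. Using (10) with $\kappa=1/80$,
$$\mathbb E\,d_{t-1}(h_t)\le L/2+L/4+\mathbb E\,d_{t-1}(h_t)/10+80\lambda,$$
so again $\mathbb E\,d_{t-1}(h_t)\le3L$.

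The function $W_t(\varepsilon):=\mathbb E\max_{h'}V_t(h';\varepsilon)$ is convex, with subgradient $L-\mathbb E\,d_t(\text{leader})$. Hence only the last multiplier step of a round can increase $W$, and by at most $L/T^2$. The total increase is $O(1)$.

*Reduction to disagreement.* On round $t$, let $R_u$ be the set of inputs at which $h_t$ disagrees with some hypothesis whose score $V_{t-1}$ is within $2u$ of the maximum. Adding $vh'(x)$ to each score raises the maximum by at most $vh_t(x)+2\int_0^{|v|}I[x\in R_u]\,du$. The new penalty $-\varepsilon_tD_t(h')$ cannot raise it. Therefore
$$W_t(\varepsilon_t)-W_{t-1}(\varepsilon_t)\le b_t\,\mathbb Eh_t(x_t)+\sigma_t(x_t),$$
where
$$\sigma_t(x):=2\int_0^\infty e^{1-u}\Pr[x\in R_u]\,du\le2e.$$
Since $W_0(0)=0$ and $W_\tau(\varepsilon_\tau)\ge\sum_{t\le\tau}b_th(x_t)$, we can telescope. Azuma's inequality on the delegated rounds and (2) then bound the regret by
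$$\sum_{t\le\tau}\int\sigma_t\,dp_t+O(\sqrt{\lambda L}).\tag{11}$$

*Past disagreement.* Fix $t$ and an integer $1\le u\le\beta$, and let $U:=\{s<t:x_s\in R_u\}$. Condition on all perturbations but $\xi_s$. There is a threshold $w\in[-\infty,\infty]$ such that, almost surely, $h_t(x_s)=\mathrm{sign}(\xi_s-w)$, and $s\in U$ exactly when $|\xi_s-w|\le u$. This event has probability at most $e^{u-|w|}$, while $\mathbb E[\mathrm{sign}(\xi_s)h_t(x_s)]=e^{-|w|}$. Summing over $s$ and using (10) with $\kappa=q$,
$$\mathbb E|U|\le25\,e^u\sqrt{\lambda L}.\tag{12}$$

*New disagreement.* Generate the inputs of the phase from $K$ independent i.i.d. lists, with the $i$-th use of source $j$ reading entry $i$ of list $j$. Attach an independent perturbation to each entry. Up to a constant, the score of $h'$ is $\sum_sv_sh'(x_s)$, where $v_s=b_s+\varepsilon_tg_s/2+\xi_s$.

A *description* specifies the numbers $n_1,\dots,n_K$ of entries read, a hypothesis $\hat h$, a multiplier, a set $U$ of read entries, and the values $(b_s,g_s)$ on $U$. From a description, the lists and the perturbations, define:

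- $Y$, the read entries outside $U$ with $\xi_s\hat h(x_s)\le-2$;
- $\mathcal N$, the hypotheses $h'$ that agree with $\hat h$ on read entries outside $U\cup Y$ and satisfy $\sum_{s\in U}v_s(\hat h(x_s)-h'(x_s))\le2u$;
- $R$, the inputs at which some member of $\mathcal N$ disagrees with $\hat h$.

Consider the true description, with $\hat h=h_t$. Every hypothesis within $2u$ of the maximum agrees with $h_t$ on read entries outside $U$, so it lies in $\mathcal N$. Conversely, $v_sh_t(x_s)<0$ on $Y$, so disagreeing there only raises a score. Thus every member of $\mathcal N$ is within $2u$ of the maximum. It follows that $R=R_u$, and that no entry of $Y$ lies in $R$.

Now fix any description and source $j$, and let $Y_j$ be the part of $Y$ in list $j$. The products $\xi_s\hat h(x_s)$ are i.i.d. and independent of the lists. Conditioning on them fixes $Y$. Conditioning also on the entries outside $Y$ fixes $R$, and leaves the entries of $Y_j$ i.i.d. from $\mu_j$. So the probability that they all avoid $R$ while $|Y_j|\mu_j(R)>a$ is at most $e^{-a}$. Since $e^{-2}/2>1/15$, (2) gives $|Y_j|\ge(n_j-|U|)/30-a$ except with probability $2e^{-a}$. Outside these two events, avoidance implies $n_j\mu_j(R)\le|U|+60a$.

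There are at most $T^K|H|(T^2+1)(6T)^i$ descriptions with $|U|=i$. Taking $a=O(\lambda+(K+i)\ln T)$ makes the total failure probability at most $(\delta/T)^{10}$. By Markov's inequality, outside a set of histories of probability $(\delta/T)^8$, the failure probability over $\xi$ is at most $1/T$. We exclude these histories for all $t$ and $u$. When $\eta_t$ is finite, (12) then gives
$$\mathbb E\,p_t(R_u)\le O\big(\eta_t(\beta\,\mathbb E|U|+\lambda+K\beta)\big)+1/T\le O\big(\eta_t\beta e^u\sqrt{\lambda L}\big)+1/T.$$
In the integral defining $\sigma_t$, round $u$ up to an integer and bound the tail beyond $\lfloor\beta\rfloor$ trivially. This gives
$$\int\sigma_t\,dp_t=O\big(\min\{1,\eta_t\}\beta^2\sqrt{\lambda L}+1/T\big).$$
The lemma follows from (11) and (1). ∎

We can now state the consistency guarantee.

**Theorem 1.** *For any finite $H$, any $K$ sources and any adversary as in Section 2, with probability at least $1-\delta$ the algorithm makes at most*
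$$L^*+O\Big(K\sqrt{\lambda L^*}\,\log^3T+K^2\lambda\log^6T\Big)$$
*mistakes.*

*Proof.* Fix a phase and a hypothesis $h$. Sums run over $t\le\tau$, and $d:=d_\tau(h)$.

Suppose $d>L$. Since (c) fails, $\hat M_\tau(h)\le d/8$, and (9) gives $M_\tau(h)\le3d/8$. The guesses therefore have regret
$$2M_\tau(h)-d\le-d/4.\tag{13}$$
Delegation changes at most $L/8$ predictions, so the learner's regret is negative.

Suppose $d\le L$. Then every round with $D_t(h)=1$ is contested. Apply Lemma 3 to $c=(\mathbf 1_h,k\mathbf 1_h)$. Since (b) fails,
$$k\sum e_tD_t(h)(16\hat m_t^\circ-1)\le O(L).$$
Let $Z_t$ indicate that round $t$ is not delegated. By (2), the regret on those rounds is
$$\begin{aligned}
\sum Z_tD_t(h)(2m_t^\circ-1)&\le\sum e_tD_t(h)\big(4m_t^\circ-\tfrac12\big)+O(\lambda)\\
&\le\tfrac12\sum e_tD_t(h)(16\hat m_t^\circ-1)+O(\lambda/q)\\
&\le O(L/k)=O(K\beta^3\sqrt{\lambda L}).
\end{aligned}$$
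Lemma 5 gives the same bound for the delegated rounds, and the omitted round adds at most 1.

By Lemma 4, every budget is at most $\bar L:=\max\{L_0,2\cdot10^6L^*\}$. The budgets double, so the total regret is $O(K\beta^3\sqrt{\lambda\bar L})$. ∎

The label bound uses the disagreement coefficient [9] of each source separately. Let $\mathrm{Dis}_j(h,r)$ be the set of $x$ for which some $h'\in H$ has $\mu_j(h'\ne h)\le r$ and $h'(x)\ne h(x)$. Put
$$\theta(h):=\max_j\ \sup_{r>0}\frac{\mu_j(\mathrm{Dis}_j(h,r))}{r},\qquad\theta:=\max_{h\in H}\theta(h).$$

**Theorem 2.** *Under the assumptions of Theorem 1, and on the same event, the number of labels queried is*
$$O\Big(L^*+K^2\lambda\big(\theta^2\log^2T+\log^6T\big)\Big).$$

*Proof.* In a phase, the delegations and the omitted round use at most $L/8+1$ labels. To count audits, take any $h_0$ with $d_\tau(h_0)\le5L$. One exists because (a) fails. Regard $g_t,\gamma_t,q_t$ as functions of the next input.

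Let $u\ge L$ and $\eta_t<\infty$. Any $h$ with $d_{t-1}(h)\le u$ disagrees with $h_0$ on at most $6u$ earlier inputs. By (2) and (1), $p_t(h\ne h_0)\le13\eta_tu$. Hence
$$p_t\{x:\gamma_t(x)\le u,\ g_t(x)=h_0(x)\}\le13\,\theta(h_0)\,\eta_tu.$$
Use this with $u=L$ for the contested inputs. For $u=2L,4L,\dots$, use it for the inputs with $u/2<\gamma_t\le u$, where $q_t\le2\beta\lambda/u$. At most $\beta$ of these ranges are nonempty, so
$$\int q_t\,dp_t\le p_t(g_t\ne h_0)+O\big(\theta(h_0)\,\eta_t\,(qL+\beta^2\lambda)\big).$$
Here $qL+\beta^2\lambda\le2\sqrt{\lambda L}$. Also $\sum_{t\le\tau}p_t(g_t\ne h_0)=O(L)$ by (2). Bounding the integral by 1 when $\eta_t>1$, and applying (1) and (2), the phase uses
$$O\big(L+\theta(h_0)K\beta\sqrt{\lambda L}\big)\tag{14}$$
labels. The sum over phases is $O(\bar L+\theta K\beta\sqrt{\lambda\bar L})=O(\bar L+\theta^2K^2\beta^2\lambda)$. ∎

For a direct comparison with [3], we specialize to i.i.d. data, where only the coefficient of the optimal hypothesis is needed.

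**Corollary 1.** *Let the pairs $(x_t,y_t)$ be i.i.d., and let $h^*\in H$ have minimum error $\nu$. Run the algorithm with $K=1$. With probability at least $1-2\delta$, it queries*
$$O\big(\nu T+\theta(h^*)^2\lambda\log^2T+\lambda\log^6T\big)$$
*labels, and the uniform mixture of its $T$ randomized prediction rules has error at most*
$$\nu+O\Big(\sqrt{\nu\lambda/T}\,\log^3T+(\lambda/T)\log^6T\Big).$$

*Proof.* Bernstein's inequality gives $L^*\le\nu T+O(\sqrt{\nu T\lambda}+\lambda)$. If the learner makes $M$ mistakes, its martingale form bounds the sum of the errors of the rules by $M+O(\sqrt{M\lambda}+\lambda)$. The error bound now follows from Theorem 1.

For the label bound, we show that $h^*$ can serve as $h_0$ in (14). Given that $h^*$ and $h$ disagree, $h^*$ errs with probability at most $1/2$. Exponential moments at parameter $1/4$ then show, for all $h$ and all intervals, that the mistakes of $h^*$ exceed those of $h$ by at most one eighth of their disagreements plus $O(\lambda)$. Take $h$ with $d_\tau(h)\le L/2$, and suppose $d:=d_\tau(h^*)>L$. By (13),
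$$d/4-L/2\le(d+L/2)/8+O(\lambda),$$
so $d\le5L$. ∎

Thus the first term of [3] drops from $\theta\nu T$ to $\nu T$, the second is no larger in order, and a term $\lambda\log^6T$ is added. At the accuracy obtained, $\nu T$ agrees up to logarithms with the lower bound $\Omega(d\nu^2/\epsilon^2)$ of [2] for excess error $\epsilon$, when the VC dimension $d$ is comparable to $\log|H|$.

Finally, the label bound must depend polynomially on $K$, even without noise.

**Proposition 1.** *For $3\le K\le T$, there are $K$ sources and a class with $|H|=K$ and $\theta=1$ such that every learner limited to $K/4$ queries makes at least $\frac34\lfloor T/K\rfloor$ expected mistakes on some stream with $L^*=0$.*

*Proof.* Let source $j$ be the point mass at $j$, and let $h_j$ be positive only at $j$. Use a fixed schedule with at least $n=\lfloor T/K\rfloor$ rounds per source, and count mistakes on the first $n$ rounds of each. Label the stream by $h_i$, with $i$ uniform.

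Fix the learner's coins, and consider its run when every answer is negative. Let $U$ be the set of unqueried sources, so $|U|\ge3K/4>2$. Let $w_j$ count the positive predictions on the first $n$ rounds of source $j$. If $i\in U$, the actual run is this one, and it has at least $n+\sum_jw_j-2w_i$ mistakes. The average of this quantity over $i\in U$ is at least $n$. ∎

The optimal dependence on $K$ remains open. When $K$, $\theta$ and $L^*$ are small, the exponential saving in labels survives shifts that the learner is never told about.
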